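# Sharp Lower-Bound Guarantees for Conservative State Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative State Value Estimation (CSVE) pushes values down on states drawn from a distribution $d$ and up on dataset states. Its main theorem asserts that, for a large penalty weight, the estimate lower-bounds the true value on average under $d$. We show that this holds for every $d$ only when the data distribution is stationary for the target policy. We then determine when it holds for arbitrary off-policy data if $d$ comes from model rollouts started in the dataset.

If the rollout lengths have a common divisor greater than one, the bound can fail at every discount factor. If they do not, and their law has an exponential moment, it holds in every finite MDP once the discount factor exceeds a level that depends only on that law. The penalty weight we require is asymptotically optimal. One-step and geometric rollouts work at every discount factor. For one-step rollouts, which the CSVE algorithm uses, we strengthen the bound on the mean to an exponential-moment bound at every iteration.

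## 1 Introduction

An offline reinforcement learning (RL) agent cannot test its value estimates by acting, so it has no way to discover that one is too high. Many methods therefore aim for an estimate that is provably too low. CQL [2] and COMBO [3] pursue this goal with a regularizer on the critic, without constructing confidence sets.

CSVE, due to Chen et al. [1], places the regularizer on state values. Its main result [1, Theorem 3.2] states that $\mathbb E_d[\hat V^\pi]\le\mathbb E_d[V^\pi]$ for a large enough penalty weight, whenever $d$ is supported on the data and differs from the data distribution. The proof needs the penalty accumulated along a trajectory to have positive mean, but establishes this only for the first step. Later steps can earn a bonus, and the statement is false on a two-state example (Section 5). This leaves open whether the method is conservative for the distributions used in practice.

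We answer this question for distributions generated by rollouts from the dataset. The contributions are as follows.

- **A classification of rollout schemes.** For rollout lengths with an exponential moment, the lower bound holds for all data at long horizons if and only if the lengths have greatest common divisor one. We identify the optimal constant in the penalty weight, and give explicit ranges for one-step, geometric and pooled rollouts (Theorem 3.2 and Corollary 3.3).
- **The exact scope of the original statement.** It holds for all $d$ if and only if the data distribution is stationary (Theorem 3.4).
- **A stronger conclusion for one-step rollouts.** We bound $\mathbb E_d\exp((\hat V-V^\pi)/\alpha)$, which controls both the mean and the upper tail of the overestimation. Versions cover every iterate, a mismatched model and approximate critics (Theorems 3.5 and 3.6).

## 2 Preliminaries

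**Offline Policy Evaluation.** Fix a target policy $\pi$ with true value $V^\pi$, a discount factor $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Except in Theorem 3.6, the state space $\mathcal S$ is finite and the dataset state distribution $u$ (written $d_u$ in [1]) is positive on it, as Eq. (2) requires. Distributions are row vectors and functions are column vectors.

Let $P$ and $\hat r$ be the empirical transition matrix and reward under $\pi$, so that $\hat{\mathcal B}^\pi V=\hat r+\gamma PV$. Sampling error enters only through
$$\epsilon=\hat{\mathcal B}^\pi V^\pi-V^\pi .$$
Our results are deterministic. They apply on any event where $\epsilon\le b$ for a function $b$, including the high-probability event assumed in [1].

**Conservative State Value Estimation.** Given a distribution $d$ and a weight $\alpha>0$, CSVE iterates
$$\hat V^{k+1}=\arg\min_V\ \tfrac12\mathbb E_u\big[(\hat{\mathcal B}^\pi\hat V^k-V)^2\big]+\alpha\big(\mathbb E_d[V]-\mathbb E_u[V]\big).\tag{1}$$
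With $w=d/u$, the minimizer is
$$\hat V^{k+1}=\hat{\mathcal B}^\pi\hat V^k-\alpha(w-1).\tag{2}$$
This is a $\gamma$-contraction, with fixed point $\hat V^\pi$. We write $\chi^2=\mathbb E_u[(w-1)^2]=\mathbb E_d[w-1]$. The weight proposed in [1] is $\alpha\ge\mathbb E_d[b]/\chi^2$.

**Model-based Sampling.** A *rollout law* is a distribution $q$ on $\{1,2,\dots\}$, identified with its generating function $q(z)=\sum_jq_jz^j$. Starting at a dataset state and running $P$ for a $q$-distributed number of steps gives
$$d=u\,q(P).$$
The CSVE algorithm uses one step, $q(z)=z$. Pooling all states generated by rollouts of length $h$, as in the model buffers of [4], corresponds to the uniform law on $\{1,\dots,h\}$. The *period* of $q$ is the greatest common divisor of its support. We say that $q$ has an *exponential moment* if $q(z)<\infty$ for some $z>1$.

## 3 Guarantees for Conservative State Value Estimation

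All proofs are in Appendix A.

### 3.1 Conservative Off-policy Evaluation

Define the discounted occupancy started from $d$, and the *margin*, by
$$m=(1-\gamma)\,d(I-\gamma P)^{-1},\qquad \Gamma=\sum_{t\ge0}\gamma^t\,\mathbb E_{dP^t}[w-1]=H\,\mathbb E_m[w-1].$$

**Lemma 3.1.** *For every $d$ and $\alpha$,*
$$\mathbb E_d[\hat V^\pi]-\mathbb E_d[V^\pi]=H\,\mathbb E_m[\epsilon]-\alpha\Gamma .$$

Large weights therefore give a lower bound when $\Gamma>0$, and unbounded overestimation when $\Gamma<0$. The first term of $\Gamma$ is $\chi^2$, and the others can have either sign. We measure a rollout law by its worst case,
$$c(q,\gamma)=\inf\frac{\Gamma}{\chi^2}.$$
The infimum is over all finite state spaces, all stochastic matrices $P$ and all positive $u$ with $d=u\,q(P)\ne u$.

**Theorem 3.2 (Classification of rollout laws).**

1. *If $q$ has period at least two, then $c(q,\gamma)=-\infty$ for every $\gamma\in(0,1)$.*
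2. *If $q$ has period one and an exponential moment, then $c(q,\gamma)\le1$ for every $\gamma$, and*
$$\lim_{\gamma\uparrow1}c(q,\gamma)=1 .$$
3. *We have $c(q,\gamma)\ge\frac12$ in each of the following cases:*
   - *$q_j=\theta(1-\theta)^{j-1}$ with $\theta\in(0,1]$, and $\gamma$ is arbitrary. One-step rollouts are the case $\theta=1$.*
   - *$q$ is uniform on $\{1,\dots,h\}$ and $h\le H$.*

**Corollary 3.3 (Lower bound).** *Let $0<c\le c(q,\gamma)$, $d=u\,q(P)\ne u$ and $\epsilon\le b$. Then*
$$\mathbb E_d[\hat V^\pi]\le\mathbb E_d[V^\pi]+H\,\mathbb E_m[b]-c\,\alpha\chi^2 .$$
*In particular, $\mathbb E_d[\hat V^\pi]\le\mathbb E_d[V^\pi]$ whenever*
$$\alpha\ \ge\ \frac{H\,\mathbb E_m[b]}{c\,\chi^2}.\tag{3}$$
*For $c>1$, condition (3) is not sufficient for any $q$ or $\gamma$.*

So $c=\frac12$ is admissible in case 3. In case 2, every $c\in(0,1)$ is admissible once $\gamma\ge\gamma_0(q,c)$. The next theorem shows that some restriction on $d$ is unavoidable.

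**Theorem 3.4 (Arbitrary $d$).** *Fix $P$, $u$ and $\gamma$. If $uP=u$, then $\Gamma\ge\chi^2/(1+\gamma)$ for every $d$. If $uP\ne u$, there are distributions $d$ arbitrarily close to $u$ with $\Gamma<0$.*

**Remark 1.** The constants in Theorem 3.2 do not depend on the number of states, the mixing of $P$, or the size of any density ratio. The chain may be reducible or periodic. Aperiodicity is required only of the rollout law, which the user chooses.

**Remark 2.** Among the endpoint distributions $d=uP^k$ with $k\ge1$, only $k=1$ is always conservative. The laws concentrated at $2$ and at $3$ both fail, but every proper mixture of them succeeds at long horizons.

**Remark 3.** The level $\gamma_0$ must depend on $q$. For any $\gamma$, take a chain with $\Gamma<0$ for $q(z)=z^2$. By continuity, $\Gamma<0$ also for the aperiodic law $(1-\tau)z^2+\tau z$ with small $\tau>0$.

**Remark 4.** For $d=uP$, averaging the fixed-point equation under $u$ gives
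$$\mathbb E_u[\hat V^\pi-V^\pi]=\mathbb E_u[\epsilon]+\gamma\,\mathbb E_d[\hat V^\pi-V^\pi].$$
Under (3), this yields $\mathbb E_u[\hat V^\pi]\le\mathbb E_u[V^\pi]+\mathbb E_u[b]$. The corresponding claim in [1, Theorem 3.3] accumulates $b$ over the whole horizon.

**Comparison with prior work:** In CQL, the penalty averaged over the policy's actions is nonnegative at each state, so its discounted sum is nonnegative. COMBO [3, Proposition 4.1] evaluates under the initial distribution and penalizes the full discounted occupancy generated from it. The accumulated penalty is then a divergence. Neither argument applies to CSVE, where $w-1$ changes sign and is averaged under $m$ instead of $d$. Theorem 3.2 proves positivity in this situation, with a $\chi^2$ margin, even when the rollouts have bounded length and the horizon is arbitrarily long.

### 3.2 Exponential-Moment Guarantees

A bound on the mean allows large errors of opposite signs to cancel. For one-step rollouts we can also control the upper tail.

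**Theorem 3.5.** *Let $d$ be any distribution with $uP\le\omega d$ entrywise, and put*
$$Z_k=\mathbb E_d\exp\frac{\hat V^k-V^\pi}{\alpha},\qquad Y=\omega^{\gamma H}\,\mathbb E_u\Big[\big(w\,e^{1-w+\epsilon/\alpha}\big)^H\Big].$$
*Then $Z_k\le Y^{1-\gamma^k}Z_0^{\gamma^k}$ for all $k$. If $Y\le1$, the fixed point satisfies*
$$\mathbb E_d[\hat V^\pi]\le\mathbb E_d[V^\pi]\qquad\text{and}\qquad \Pr_{s\sim d}\big(\hat V^\pi(s)\ge V^\pi(s)+\alpha x\big)\le e^{-x}\quad(x>0).$$
*If also $\hat V^0\le V^\pi$, every iterate satisfies both inequalities.*

For $d=uP\ne u$ we take $\omega=1$. Since $we^{1-w}\le1$ with equality only at $w=1$, we have $Y<1$ for all large $\alpha$, and for every $\alpha>0$ when $\epsilon=0$. The factor $\omega$ allows the sampling model to differ from the kernel used in the backups.

The next result needs neither a tabular critic nor a support condition.

**Theorem 3.6.** *Let $u$ be a probability measure and $P$ a Markov kernel on a measurable space. Let $d=uP$, which may be singular with respect to $u$. Let $\hat V$, $V^\pi$ and $\hat r$ be bounded and measurable, and put $\phi=\exp((\hat V-V^\pi)/\alpha)$. If*
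$$\mathbb E_u\big[\phi\,(\hat V-\hat{\mathcal B}^\pi\hat V)\big]+\alpha\big(\mathbb E_d[\phi]-\mathbb E_u[\phi]\big)\le\alpha\xi,\tag{4}$$
*then $\mathbb E_d[\phi]\le\mathbb E_u[e^{H\epsilon/\alpha}]+H\xi$.*

The left side of (4) is the derivative of the loss (1) at $\hat V$ in the single direction $\phi$, with the target frozen at $\hat{\mathcal B}^\pi\hat V$. Since $\phi$ is unknown, verifying (4) means bounding this derivative over a class of directions that contains it. We do not claim that neural network training achieves this.

## 4 Methodology

**Choosing the Rollouts.** One-step and geometric rollouts are safe at every discount factor. With a fixed length $2\le h\le H$, the penalty should use all generated states, because endpoints alone can fail.

**Bounding the Sampling Error.** Suppose rewards are bounded in absolute value by $r_{\max}$, and each pair with $\pi(a|s)>0$ has a fixed number $N(s,a)\ge1$ of independent samples. Since $V^\pi$ is not random, Hoeffding's inequality and a union bound give $\epsilon\le b$ with probability at least $1-\delta$, where
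$$b(s)=Hr_{\max}\Big(2\log\frac{|\mathcal S|}{\delta}\sum_{a:\,\pi(a|s)>0}\frac{\pi(a|s)^2}{N(s,a)}\Big)^{1/2}.$$

**Choosing the Weight.** The right side of (3) is then computable from the data. For $d=uP\ne u$ and $\epsilon\le\bar b$ with $\bar b$ constant, Theorem 3.5 gives a second sufficient condition:
$$\alpha\ge\frac{H\bar b}{\Lambda},\qquad\Lambda=-\log\mathbb E_u\big[(we^{1-w})^H\big].\tag{5}$$
As $\|w-1\|_\infty\to0$ at fixed $\gamma$, we have $\Lambda\sim H\chi^2/2$. The threshold in (5) is then asymptotic to $2\bar b/\chi^2$, which saves the factor $H$ in (3).

## 5 Examples

The following calculations are exact. Any positive $u$ can be the discounted state distribution of a behavior policy that covers $\pi$. To see this, choose $\beta\in(0,1)$ with $\beta uP\le u$. Let the behavior policy follow $\pi$ with probability $\beta$, and otherwise take an action that resets the state to $(u-\beta uP)/(1-\beta)$. Started from $u$, its state has law $u$ at all times.

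**A Counterexample to the Original Statement.** Let state 1 move deterministically to an absorbing state 2, with zero rewards, so that $\epsilon=0$. Take $u=(\frac12,\frac12)$ and $d=(1,0)$. Then $w-1=(1,-1)$ and $\Gamma=1-\gamma H$. At $\gamma=0.99$,
$$\mathbb E_d[\hat V^\pi]=\mathbb E_d[V^\pi]+98\,\alpha\qquad\text{for every }\alpha>0 .$$

**Tightness of the One-Step Weight.** Let $P$ swap two states, let $u$ be nonuniform, and take $d=uP$. Then $dP=u$, so $\Gamma=\chi^2/(1-\gamma^2)$. With a constant reward error $\epsilon\equiv\bar b>0$, the lower bound holds exactly when $\alpha\ge(1+\gamma)\bar b/\chi^2$. Thus the constant $2$ obtained from (5) cannot be reduced uniformly in $\gamma$.

## 6 Related work

**Conservative Value Estimation:** The closest works are [1, 2, 3]. The iteration is from [1], and Lemma 3.1 is the fixed-point calculation used in all three. More recently, Kim and Oh [5] combine a conservative critic with Peng's Q($\lambda$), and Liu, Snyder and Wei [6] analyze CQL under realizability and Bellman completeness. Both concern penalties on actions. We know of no earlier correction of [1, Theorem 3.2] or classification of rollout laws.

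**Explicit Confidence Bounds:** Bonus-based pessimism attains minimax rates in tabular offline RL [7], and confidence bounds are available for plug-in policy evaluation [8]. These works control statistical error, which is the first term in Lemma 3.1. Our results concern the second term and can be combined with any bound on the first.

**Theoretical Tools:** The stationary case of Theorem 3.4 uses the $L^2$ nonexpansiveness familiar from Tsitsiklis and Van Roy [9]. Van der Laan and Kallus [10] combine joint convexity with data processing to prove KL contraction in occupancy-ratio estimation, and we use the same two tools. Lemma A.2 is a discounted relative of the fact that the Donsker–Varadhan functional vanishes at invariant measures [11]. Theorem 3.5 resembles the integral fluctuation relation of Hatano and Sasa [12]. The pole subtraction in the proof of Theorem 3.2 is the classical route to geometric rates in renewal theory [13].

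## 7 Conclusions

The CSVE lower bound fails for general penalty distributions. It holds for arbitrary off-policy data under one-step rollouts, and at long horizons under every aperiodic rollout law with an exponential moment. Aperiodicity is necessary, and the limiting constant in the penalty weight is optimal. We have not computed $\gamma_0(q,c)$ for general $q$. Uniform rollouts longer than $H$, and aperiodic laws without an exponential moment, remain open.

## A Proofs

**Notation.** Write $\langle\sigma,f\rangle=\sum_s\sigma(s)f(s)$, omitting states with $\sigma(s)=0$. Put
$$g=w-1,\qquad K=q(P),\qquad \mu=d(I-\gamma P)^{-1}=Hm.$$
Then $\Gamma=\langle\mu,g\rangle$. The identity $\mu=d+\gamma\mu P$ gives $\mu\ge d$ and $\mu P\le\mu/\gamma$ entrywise.

Let $D(\cdot\|\cdot)$ denote KL divergence. It is jointly convex and satisfies the data-processing inequality $D(\sigma Q\|\sigma'Q)\le D(\sigma\|\sigma')$ for every stochastic matrix $Q$.

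If $d=uK$, then $dP^t=(uP^t)K\le d/\min_su(s)$. Hence every mixture of the $dP^t$ is supported on $\operatorname{supp}d$. For any distribution $\sigma$ supported there,
$$\langle\sigma,\log w\rangle=D(\sigma\|u)-D(\sigma\|d),\tag{6}$$
and all terms are finite.

**Proof of Lemma 3.1:** The fixed-point equation reads $\hat V^\pi-V^\pi=\gamma P(\hat V^\pi-V^\pi)+\epsilon-\alpha g$. Solve for $\hat V^\pi-V^\pi$ and average under $d$. ∎

We need two lemmas for the main theorem. The first turns an entropy inequality into a $\chi^2$ margin.

**Lemma A.1.** *Let $d=uK$. If $\langle m,\log w\rangle\ge(1-\gamma)D(m\|u)$, then $\Gamma\ge\chi^2/2$.*

*Proof.* Put $\psi(w)=w-1-\log w\ge0$ and $f=m/u$. The hypothesis gives
$$\Gamma\ge H\langle m,\psi(w)\rangle+D(m\|u)=\mathbb E_u\big[Hf\psi(w)+f\log f-f+1\big],$$
where $f\psi(w)=0$ if $f=0$. We show that the bracket is at least $(w-1)^2/2$ at each state.

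If $w=0$, then $f=0$ and the bracket equals $1$.

If $w\ge1$, use $Hf\ge w$ and $f\log f-f+1\ge0$. The bracket is at least $w\psi(w)$. This is at least $(w-1)^2/2$, because $w\log w\le(w-1)+(w-1)^2/2$ for $w\ge1$.

If $0<w<1$, the minimum of the bracket over $f\ge0$ is $1-e^{-H\psi(w)}\ge1-we^{1-w}$. With $x=1-w$,
$$1-we^{1-w}=1-(1-x)e^x=\sum_{n\ge2}\frac{(n-1)x^n}{n!}\ge\frac{x^2}2 .\qquad∎$$

**Lemma A.2.** *Let $d=uK$ and $\lambda\in(0,1)$. Put $\nu=d(I-\lambda K)^{-1}$ and $f=(1-\lambda)(1+\lambda\nu/u)$. Then*
$$\lambda\langle\nu,\log w\rangle\ge\mathbb E_u[(f-1)\log f]\ge0.$$

*Proof.* Both $\sigma=(1-\lambda)\nu$ and $\rho=(1-\lambda)u+\lambda\sigma$ are distributions. They satisfy $\rho/u=f>0$ and $\rho K=(1-\lambda)(d+\lambda\nu K)=\sigma$.

Data processing gives $D(\sigma\|d)\le D(\rho\|u)=\langle\rho,\log f\rangle$. Also $D(\sigma\|u)=D(\sigma\|\rho)+\langle\sigma,\log f\rangle\ge\langle\sigma,\log f\rangle$. By (6),
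$$(1-\lambda)\langle\nu,\log w\rangle\ge\langle\sigma-\rho,\log f\rangle=\frac{1-\lambda}{\lambda}\langle\rho-u,\log f\rangle .$$
Finally, $\rho-u=(f-1)u$ and $(f-1)\log f\ge0$. ∎

**Proof of Theorem 3.2, part 1:** Let $p\ge2$ be the period and take $\mathcal S=\mathbb Z_p\times\{0,1\}$. At each step the first coordinate increases by one. The second moves from $0$ to $1$ with probability $\tau\in(0,1)$ and never moves back.

Choose $y_i>0$ with $y_0>y_i$ for all $i\ne0$, and put $\bar y_i=\sum_{t\ge0}\gamma^ty_{i-t}$. Then $\bar y_0<Hy_0$. We can therefore choose $x_i>0$, with $x_i/x_0$ small for $i\ne0$, such that
$$G:=\sum_ix_i\,(\bar y_i/y_i-H)<0 .$$
Rescale $x$ and $y$ by a common factor so that $u(i,0)=x_i$, $u(i,1)=y_i$ is a distribution. This preserves the sign of $G$.

Every rollout length is a multiple of $p$, so a rollout preserves the first coordinate. With $\vartheta=1-q(1-\tau)>0$,
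$$d(i,0)=(1-\vartheta)x_i,\qquad d(i,1)=y_i+\vartheta x_i .$$
Thus $g=\vartheta g_0$, where $g_0(i,0)=-1$ and $g_0(i,1)=x_i/y_i$ do not depend on $\tau$.

As $\tau\to0$, we have $\vartheta\to0$, $\mu(i,1)\to\bar y_i$ and $\sum_i\mu(i,0)\to H\sum_ix_i$. Hence $\Gamma/\vartheta\to G<0$. Since $\chi^2=\vartheta^2\,\mathbb E_u[g_0^2]$, it follows that $\Gamma/\chi^2\to-\infty$. ∎

**Proof of Theorem 3.2, part 2:** We first prove $c(q,\gamma)\le1$, for every rollout law. Let $j=\min\operatorname{supp}q$ and consider the deterministic path $0\to1\to\dots\to j+1$, with the last state absorbing. Let $u(j)=\tau$, and spread the remaining mass equally over the other states.

Then $d$ is supported on $\{j,j+1\}$ and $d(j)=q_ju(0)$. For $t\ge1$, $dP^t$ is concentrated at $j+1$, so
$$\Gamma=\chi^2+\gamma H\,g(j+1).$$
As $\tau\to0$, $\chi^2\to\infty$ while $g(j+1)$ stays bounded. Hence $\Gamma/\chi^2\to1$.

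For the lower bound, we compare $\mu$ with an occupancy measure of $K$, to which Lemma A.2 applies, and then absorb the difference. Below, $C$ denotes positive constants that depend only on $q$.

*Step 1: comparing two resolvents.* Define
$$F_\gamma(z)=\sum_jq_j\sum_{i=0}^{j-1}z^i\gamma^{-(j-1-i)},\qquad\text{so that}\qquad q(1/\gamma)-q(z)=(1/\gamma-z)F_\gamma(z).$$
If $|z|\le1$ and $q(z)=1$, then $z^j=1$ for all $j\in\operatorname{supp}q$, so $z=1$ by aperiodicity. Also $F_1(1)=q'(1)\ge1$. Thus $F_1$ has no zero in the closed unit disc.

By the exponential moment, we can fix $R>1$ below the radius of convergence of $q$ such that $F_1$ has no zero in $|z|\le R$. On this disc $F_\gamma\to F_1$ uniformly as $\gamma\uparrow1$. So there is $\gamma_1\in[R^{-1/2},1)$ such that $1/C\le|F_\gamma|\le C$ on the disc for all $\gamma\in[\gamma_1,1]$.

From now on let $\gamma\in[\gamma_1,1)$, and set
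$$\lambda=\frac1{q(1/\gamma)}\in(0,1),\qquad\kappa=\frac{\lambda F_\gamma(1/\gamma)}{\gamma}\ge\lambda .$$
Note that $\lambda\to1$ as $\gamma\uparrow1$. Since $1-\lambda q(z)=(\lambda/\gamma)(1-\gamma z)F_\gamma(z)$,
$$A(z):=\frac1{1-\gamma z}-\frac{\kappa}{1-\lambda q(z)}=\frac{F_\gamma(z)-F_\gamma(1/\gamma)}{(1-\gamma z)F_\gamma(z)} .$$
The singularity at $1/\gamma\le\sqrt R$ is removable. On $|z|=R$ we have $|1-\gamma z|\ge\sqrt R-1$. By the maximum principle, $|A|\le C$ on $|z|\le R$. In the same way,
$$B(z):=\frac{A(z)-A(1)}{q(z)-1}=\frac{A(z)-A(1)}{(z-1)F_1(z)}$$
is analytic and bounded by $C$ there. Cauchy's estimate bounds the Taylor coefficients:
$$|A_k|,\ |B_k|\le CR^{-k}\le C\gamma^k.$$

All these power series converge absolutely on the closed unit disc, so we may substitute $P$ for $z$. With $\nu=d(I-\lambda K)^{-1}$, and using $d(K-I)=(d-u)K$,
$$\mu=\kappa\nu+dA(P),\qquad dA(P)=A(1)\,d+(d-u)KB(P).\tag{7}$$
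The coefficient bound gives $|dA(P)|\le C\mu$ entrywise. Hence
$$\lambda\nu\le\kappa\nu\le C\mu.\tag{8}$$

*Step 2: bounding the remainder.* Put
$$\ell=\sqrt w-1,\qquad\eta=\langle u,\ell^2\rangle,\qquad T=\langle\mu,\ell^2\rangle .$$
Then $g=2\ell+\ell^2$, $\log w\le2\ell$ and $(w-1)^2/(w+1)\le2\ell^2$. For any stochastic matrix $Q$, the Cauchy–Schwarz and Jensen inequalities give
$$|\langle(d-u)Q,\ell\rangle|^2\le\Big(\sum_s\frac{(d(s)-u(s))^2}{d(s)+u(s)}\Big)\langle d+u,(Q\ell)^2\rangle\le2\eta\,\langle(d+u)Q,\ell^2\rangle.\tag{9}$$
Since $\langle u,g\rangle=0$, we have $\langle u,\ell\rangle=-\eta/2$. Taking $Q=I$ in (9) and using $d\le\mu$,
$$|\langle d,\ell\rangle|\le\eta/2+\sqrt{2\eta(\eta+T)} .$$

Next take $Q=KP^k$, and let $t_k=\langle(d+u)KP^k,\ell^2\rangle=\langle(dK+d)P^k,\ell^2\rangle$. From $\mu P\le\mu/\gamma$ we get $\mu K\le q(1/\gamma)\mu$, so
$$\sum_k\gamma^kt_k=\langle\mu K+\mu,\ell^2\rangle\le CT .$$
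Also $\sum_k|B_k|^2\gamma^{-k}\le C\sum_kR^{-k}\le C$. By (9) and Cauchy–Schwarz,
$$|\langle(d-u)KB(P),\ell\rangle|\le\sum_k|B_k|\sqrt{2\eta t_k}\le C\sqrt{\eta T}.$$
With (7), these bounds give
$$|\langle dA(P),\ell\rangle|\le C\big(\eta+\sqrt{\eta T}\big).\tag{10}$$

*Step 3: reducing to a pointwise inequality.* Let $f$ be as in Lemma A.2. By (7), (10), that lemma and $\kappa\ge\lambda$,
$$\Gamma=T+2\kappa\langle\nu,\ell\rangle+2\langle dA(P),\ell\rangle\ge T+\mathbb E_u[(f-1)\log f]-C\big(\eta+\sqrt{\eta T}\big).$$
Fix $\zeta\in(0,\frac12)$ and put $x=\mu/u\ge w$. Young's inequality gives a constant $C_\zeta$, depending only on $q$ and $\zeta$, such that
$$\Gamma\ge\mathbb E_u\Big[\big((1-\zeta)x-C_\zeta\big)\ell^2+(f-1)\log f\Big].\tag{11}$$

*Step 4: the pointwise inequality.* Choose $L\ge1$, depending only on $q$ and $\zeta$, such that
$$(1-\zeta)x-C_\zeta\ge(1-2\zeta)(\sqrt x+1)^2\qquad\text{for all }x\ge L.$$
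At a state with $x\ge L$, the bracket in (11) is at least $(1-2\zeta)(\sqrt w+1)^2\ell^2=(1-2\zeta)(w-1)^2$.

At a state with $x<L$, we have $w<L$, so $\ell^2\le L$ and $(w-1)^2\le L^2$. By (8), $0<f\le(1-\lambda)(1+CL)$. This upper bound tends to zero as $\gamma\uparrow1$, and $(f-1)\log f\to\infty$ as $f\downarrow0$. So there is $\gamma_0\in[\gamma_1,1)$, depending only on $q$ and $\zeta$, such that $(f-1)\log f\ge C_\zeta L+L^2$ at all such states whenever $\gamma\ge\gamma_0$. The bracket is then at least $L^2\ge(w-1)^2$.

Thus $\Gamma\ge(1-2\zeta)\chi^2$ for all $P$ and $u$ when $\gamma\ge\gamma_0$. Since $\zeta$ was arbitrary, $c(q,\gamma)\to1$. ∎

**Proof of Theorem 3.2, part 3:** In both cases we verify the hypothesis of Lemma A.1.

*Geometric laws.* Here $d=(\theta u+(1-\theta)d)P$ and $m=(1-\gamma)d+\gamma mP$. Convexity and data processing give
$$D(m\|d)\le\gamma D(mP\|d)\le\gamma D\big(m\,\|\,\theta u+(1-\theta)d\big)\le\gamma\theta D(m\|u)+\gamma(1-\theta)D(m\|d).$$
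Since $D(m\|d)$ is finite and $1-\gamma(1-\theta)\ge\theta$, we obtain $D(m\|d)\le\gamma D(m\|u)$. Now apply (6).

*Uniform laws.* For $i\ge1$, put
$$\rho_i=(1-\gamma)\sum_{t\ge0}\gamma^tuP^{i+t},\qquad D_i=D(\rho_i\|u).$$
Then $m=\frac1h\sum_{i=1}^h\rho_i$, so $\rho_1,\dots,\rho_h$ are supported on $\operatorname{supp}d$. For $1\le i,j\le h$, define
$$\beta_{ij}=h(1-\gamma)\gamma^{j-i}\,\mathbf 1\{j\ge i\}.$$
These numbers lie in $[0,1]$ because $h\le H$. Their averages are
$$\frac1h\sum_j\beta_{ij}=1-\gamma^{h+1-i},\qquad\frac1h\sum_i\beta_{ij}=1-\gamma^j .$$
Since $\rho_{h+1-j}P^j=\rho_{h+1}$, the first average gives
$$\rho_i=(1-\gamma)\sum_{j=i}^h\gamma^{j-i}uP^j+\gamma^{h+1-i}\rho_{h+1}=\frac1h\sum_{j=1}^h\big[\beta_{ij}u+(1-\beta_{ij})\rho_{h+1-j}\big]P^j .$$
Compare this with $d=\frac1h\sum_juP^j$. Joint convexity, data processing and convexity in the first argument yield
$$D(\rho_i\|d)\le\frac1h\sum_{j=1}^h(1-\beta_{ij})D_{h+1-j}.$$
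Apply (6) to each $\rho_i$ and average over $i$. The second average of $\beta_{ij}$, followed by convexity, gives
$$\langle m,\log w\rangle\ge\frac1h\sum_{j=1}^h(1-\gamma^j)D_{h+1-j}\ge\frac{1-\gamma}h\sum_{i=1}^hD_i\ge(1-\gamma)D(m\|u).\qquad∎$$

**Proof of Corollary 3.3:** Insert $\Gamma\ge c\chi^2$ and $\epsilon\le b$ into Lemma 3.1. For $c>1$, the path in the proof of part 2 has $\Gamma<c\chi^2$ when $\tau$ is small. Give it exact transitions and a constant reward error $\epsilon\equiv b>0$. For $\alpha=Hb/(c\chi^2)$, Lemma 3.1 gives $\mathbb E_d[\hat V^\pi-V^\pi]=Hb-\alpha\Gamma>0$. ∎

**Proof of Theorem 3.4:** Suppose $uP=u$, and let $\|\cdot\|$ be the norm of $L^2(u)$. Jensen's inequality gives $\|Py\|\le\|y\|$ for all $y$. Take $y=(I-\gamma P)^{-1}g$. Then $\mathbb E_u[y]=H\,\mathbb E_u[g]=0$, so $\Gamma=\mathbb E_u[wy]=\mathbb E_u[gy]$. Moreover, $\|y-g\|\le\gamma\|y\|$ and $\|g\|\le(1+\gamma)\|y\|$. Therefore
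$$2\Gamma=\|g\|^2+\|y\|^2-\|y-g\|^2\ge\|g\|^2+(1-\gamma^2)\|y\|^2\ge\frac{2\chi^2}{1+\gamma}.$$

Suppose instead that $uP\ne u$. Then $\rho=(1-\gamma)u(I-\gamma P)^{-1}$ differs from $u$. For small $\tau>0$, $d=u-\tau(\rho-u)$ is a distribution, with $g=-\tau(\rho/u-1)$ and $m=\rho+O(\tau)$. Hence
$$\Gamma=-\tau H\,\mathbb E_u\big[(\rho/u-1)^2\big]+O(\tau^2),$$
which is negative for small $\tau$. ∎

**Proof of Theorem 3.5:** Put $\Delta_k=(\hat V^k-V^\pi)/\alpha$ and $y=we^{1-w+\epsilon/\alpha}$. Eq. (2) gives $\Delta_{k+1}=\gamma P\Delta_k+\epsilon/\alpha+1-w$. By Hölder's inequality with exponents $H$ and $1/\gamma$,
$$Z_{k+1}=\mathbb E_u\big[y\,e^{\gamma P\Delta_k}\big]\le\big(\mathbb E_u[y^H]\big)^{1-\gamma}\big(\mathbb E_u[e^{P\Delta_k}]\big)^\gamma .$$
By Jensen's inequality, $\mathbb E_u[e^{P\Delta_k}]\le\mathbb E_{uP}[e^{\Delta_k}]\le\omega Z_k$. So $Z_{k+1}\le Y^{1-\gamma}Z_k^\gamma$, and the first claim follows by induction.

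If $Y\le1$, then $\lim_kZ_k\le1$. If also $\hat V^0\le V^\pi$, then $Z_k\le1$ for all $k$. The mean and tail bounds follow from the Jensen and Markov inequalities. ∎

**Proof of Theorem 3.6:** With $\Delta=(\hat V-V^\pi)/\alpha$, we have $\hat V-\hat{\mathcal B}^\pi\hat V=\alpha(\Delta-\gamma P\Delta)-\epsilon$. Condition (4) becomes
$$\mathbb E_d[\phi]\le\xi+\mathbb E_u\big[e^\Delta(1+\gamma P\Delta+\epsilon/\alpha-\Delta)\big].$$
The tangent inequality $e^x(1+y-x)\le e^y$ bounds the integrand by $e^{\gamma P\Delta+\epsilon/\alpha}$. By convexity, this is at most $\gamma P\phi+(1-\gamma)e^{H\epsilon/\alpha}$. Since $\mathbb E_u[P\phi]=\mathbb E_d[\phi]<\infty$,
$$(1-\gamma)\,\mathbb E_d[\phi]\le\xi+(1-\gamma)\,\mathbb E_u[e^{H\epsilon/\alpha}] .$$
Multiplying by $H$ completes the proof. ∎
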